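\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\renewcommand{\H}{{\cal H}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Large-Margin Bias Is Not a Hypothesis Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theories of bias learning identify a learner's bias with a {\em hypothesis
space}, and explain learning from few examples by the small capacity of that
space. This paper shows that such a space need not exist, even for the bias
towards {\em large margins}. Tasks in $\R^N$ with a fixed margin $\gamma<1$ can
be learnt from a number of examples independent of $N$, but every hypothesis
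space that solves them all has VC dimension $\Omega(N^{2/3})$. This answers a
question of Alon, Hanneke, Holzman and Moran. It follows that no internal
representation, however large, allows these tasks to be solved by small output
networks. A second environment is given in which one example per task suffices,
while every hypothesis space that beats guessing by a constant overfits samples
of size $\Omega(\sqrt N)$. At constant average error, the worst-case cost of
expressing bias as a hypothesis space is determined up to a constant factor.
\end{abstract}

\section{Introduction}
Baxter \cite{bax95,bax00} proposed that a learner should acquire its bias from
an environment of related tasks, and modelled the bias as a hypothesis space. A
good space contains a solution to the tasks of the environment and is small
enough to be searched with few examples. Much of the later theory of learning to
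learn keeps this model \cite{mpr,tjj,ali,erm}. Baxter also drew the converse
inference: if the theory applies to people, who learn a new face from one
example, then the task-specific part of their machinery must be very small.

This raises a question that comes before any bound on the number of tasks. If
the tasks of an environment {\em can} be learnt from few examples, must there be
a small hypothesis space that solves them? If not, the bias learner is looking
for something that does not exist, and more tasks will not help it.

The natural test case is the Perceptron. It learns linearly separable tasks with
margin $\gamma$ after at most $1/\gamma^2$ mistakes, whatever the input dimension
$N$ \cite{nov}. The space it searches has VC dimension $N$. However, a hypothesis
may behave arbitrarily inside the margin, so one might hope for a cleverer space
whose capacity depends only on $\gamma$. I show that there is none: the capacity
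must grow as a power of $N$. I then determine what can be recovered if the space
is allowed a constant average error.

Alon, Hanneke, Holzman and Moran \cite{ahhm} showed that some learnable classes
of partially defined functions have no extension of finite VC dimension. Their
examples come from counterexamples to the Alon--Saks--Seymour conjecture, and
they asked whether large-margin classifiers have an extension with VC dimension
bounded in terms of the margin. Topological arguments have since excluded
extensions by halfspaces of bounded dimension \cite{hhm} and extensions of
bounded Littlestone dimension \cite{bhhlt}. To my knowledge the question for VC
dimension has remained open (see also \cite{cmw}). Theorem \ref{main} settles it,
and gives a polynomial lower bound on the Littlestone dimension as well.

\section{Expressing Bias as a Hypothesis Space}
A {\em task} is a distribution $P$ on $X\times\{\pm1\}$ and a {\em hypothesis
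space} $\H$ is a set of functions $h\colon X\to\{\pm1\}$. The {\em true error} of
$h$ is $E(h,P)=P(h(x)\ne y)$. Its {\em empirical error} $\hat E(h,D)$ is the
fraction of a training set $D$ that it misclassifies. An {\em environment} is a
distribution $Q$ over tasks. As in \cite{bax95}, the suitability of $\H$ for the
environment is measured by
\begin{equation}
E^*(\H,Q)=\int\inf_{h\in\H}E(h,P)\,dQ(P).
\end{equation}
The capacity of $\H$ is measured by its VC dimension $\VC(\H)$, the largest size
of a set of inputs on which $\H$ realises every labelling. Throughout, $c$ and
$C$ denote positive absolute constants.

\begin{defn}
Let $X$ be the unit sphere of $\R^N$ and $0<\gamma<1$. A task has {\em margin}
$\gamma$ if there is a unit vector $w$ with $y\,(w\cdot x)\ge\gamma$ almost surely.
\end{defn}

\begin{defn}
The environment $Q_{N,\gamma}$ draws $w$ uniformly from $\{\pm1\}^N$. The
corresponding task draws $x$ uniformly from
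$\{x\in\{\pm1\}^N\colon|w\cdot x|\ge\gamma N\}$ and labels it $\sgn(w\cdot x)$.
\end{defn}

After scaling by $N^{-1/2}$, every task of $Q_{N,\gamma}$ has margin $\gamma$. The
Perceptron therefore reaches expected error $\ep$ from $O(1/(\gamma^2\ep))$
examples. If $\gamma>1/\sqrt2$ a single example $(x_1,y_1)$ is enough, because
the rule $x\mapsto y_1\sgn(x_1\cdot x)$ then has zero error.

\begin{thm}\label{main}
For all $N\ge1$ and $0<\gamma<1$, every hypothesis space $\H$ with
$E^*(\H,Q_{N,\gamma})=0$ satisfies
$$
\VC(\H)\ \ge\ c\left((1-\gamma)^4N\right)^{2/3}.
$$
\end{thm}

Nothing is assumed about the form of the hypotheses. In particular, on the unit
sphere of an infinite-dimensional Hilbert space no class of finite VC dimension
realises every finite sample of margin $\gamma$. This is the negative answer to
the question in \cite{ahhm}.

The proof is in appendix \ref{appA}. In outline, let $h_w\in\H$ solve task $w$,
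and consider a large set of tasks and a large set of inputs on which $h_w(x)$ is
usually $-1$. We make tasks and inputs agree on one coordinate after another.
Small VC dimension helps in two ways: each agreement turns only a little of the
weight to $+1$, and the damage can be repaired by passing to subsets that are not
much smaller. Eventually $w\cdot x\ge\gamma N$ while $h_w(x)$ is still usually
$-1$, which is a contradiction.

The theorem asks for exact solutions. The next two corollaries relax this, first
on average over the environment and then for each task. They are proved, with
the remaining results, in appendix \ref{appB}.

\begin{cor}\label{avg}
Fix $\gamma$. For all $N$ and $0<\ep<1/4$ there is an environment $Q$ of
margin-$\gamma$ tasks in $\R^N$ such that $E^*(\H,Q)\le\ep$ implies
$\VC(\H)=\Omega\bigl(\min\{N,\ln(1/\ep)\}^{2/3}\bigr)$.
\end{cor}

For comparison, random projection \cite{av} gives every such environment a space
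with $E^*\le\ep$ and VC dimension $O(\gamma^{-2}\ln(1/\ep))$.

\begin{cor}\label{weak}
Fix $\gamma$ and $\alpha>0$. If $\H$ contains, for every margin-$\gamma$ task in
$\R^N$, a hypothesis with error at most $1/2-\alpha$, then
$$
\VC(\H)\ge\left(\tfrac23-o(1)\right)\log_2N .
$$
For $\alpha\le\gamma/4$ there is such a space with $\VC(\H)\le\log_2N+O(1)$.
\end{cor}

Thus even a {\em weak} learner for large-margin tasks cannot keep its outputs in
a space of bounded capacity, and the least capacity of a base class from which
they can be boosted is of order exactly $\log N$.

\section{Learning Large-Margin Tasks with Neural Networks}
In the architecture of \cite{bax95} the bias is an internal representation $f$,
and each task has its own output network $g\in{\cal G}$ with $W_O$ weights. The
hypothesis space is $\{g\circ f\colon g\in{\cal G}\}$, and its VC dimension is at
most that of ${\cal G}$ {\em whatever the function $f$ is}. For threshold networks
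$\VC({\cal G})=O(W_O\ln W_O)$ \cite{bh}, and the same holds for piecewise linear
networks of fixed depth \cite{bhlm}. So if such a network solves $Q_{N,\gamma}$
for a fixed $\gamma$, theorem \ref{main} gives
$$
W_O=\Omega\left(N^{2/3}/\ln N\right).
$$
For sigmoid networks $\VC({\cal G})=O(W_O^4)$ \cite{km}, so $W_O$ again grows as
a power of $N$. Taking $\gamma=0.9$ shows that the ability to learn from one
example does not imply that small output networks suffice.

The same obstacle appears in the bound of $O(a+b/n)$ examples per task for
learning $n$ tasks together. Suppose the learner's family of hypothesis spaces
contains a space $\H$ that solves $Q_{N,\gamma}$, and let $d=\VC(\H)$. Take $n$
tasks that are uniform on a shattered set of size $d$, with coin flips for
labels. Every hypothesis has true error $1/2$. With $m\le d/2$ examples per task,
fitting the first occurrence of each input gives expected empirical error at most
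$1/4$. So any distribution-free uniform convergence bound for the family has
$a=\Omega(N^{2/3})$. No number of tasks brings it down to the constant that the
Perceptron achieves on its own.

\section{Example: Learning Noisy Boolean Prototypes}
One might hope to avoid these conclusions by accepting a constant average error,
or by measuring capacity only on the distributions that occur in the environment.
The following example rules out both.

Let $0<\rho\le1/2$. The environment $R_{N,\rho}$ draws a {\em prototype} $w$
uniformly from $\{\pm1\}^N$. An example has a fair label $y$, and its input is
$yw$ with each coordinate flipped independently with probability $(1-\rho)/2$.
By Hoeffding's inequality the one-example rule $x\mapsto y_1\sgn(x_1\cdot x)$ has
expected error at most $\exp(-\rho^4N/2)$.

\begin{thm}\label{proto}
Draw $P$ from $R_{N,\rho}$, and let $D$ consist of $m\le1/(12\rho^2)$ examples
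from $P$. Then every hypothesis space $\H$ satisfies
\begin{equation}\label{vac}
E^*(\H,R_{N,\rho})+\Ex\,\sup_{h\in\H}\left[E(h,P)-\hat E(h,D)\right]\ \ge\ \frac12 .
\end{equation}
Moreover, $E^*(\H,R_{N,\rho})\le1/2-\alpha$ with $\alpha>0$ implies
$\VC(\H)\ge c\,\alpha^2/\rho^2$.
\end{thm}

With $\rho=2N^{-1/4}$ one example gives error below $0.001$. Yet with up to
$\sqrt N/48$ examples, approximation error plus uniform estimation error is no
better than guessing, for every hypothesis space. Related failures of uniform
convergence are known for classes that contain the outputs of a particular
algorithm \cite{nk,gwwm}. Inequality \eqref{vac} applies to all classes.

In this environment an input says a great deal about which task produced it. The
next theorem shows that, at constant average error, this is the only way in which
a small hypothesis space can fail to exist. It is an application of rejection
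sampling, in the manner of Jain and Zhang \cite{jz}.

\begin{thm}\label{conv}
Let $X$ be finite, and let $I$ be the mutual information, in nats, between a task
drawn from $Q$ and one input drawn from that task. Suppose some learner has
expected error $e_0$ in $Q$ after $m\ge1$ examples. Then for all $0<\ep\le1$ there
is a hypothesis space with
$$
E^*(\H,Q)\le e_0+\ep\qquad\text{and}\qquad
\ln|\H|\le\frac5\ep\bigl[m(I+\ln2)+1\bigr].
$$
Conversely, for all integers $m\ge1$ and $k\ge4$ there is an environment with
$I\le100k$ that can be learnt to error $0.02$ from $m$ examples, and in which
$E^*(\H,Q)\le0.4$ implies $\VC(\H)\ge c\,mk$.
\end{thm}

So a bias that allows learning from $m$ examples can always be approximated by a
hypothesis space of capacity $O(m(I+1))$, and in general by nothing smaller.

\section{Conclusion}
I have shown that the bias towards large margins cannot be expressed by a
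hypothesis space whose capacity is independent of the input dimension. The least
capacity lies between $\Omega(N^{2/3})$ and the value $N$ attained by halfspaces;
I have not determined the exact exponent. At constant average error, hypothesis
spaces describe bias faithfully when the inputs reveal little about the task.
Otherwise a complete theory of bias learning must allow the learnt bias to be
something more general, such as a learning algorithm.

\appendix
\section{Proof of Theorem \ref{main}}\label{appA}
The VC dimension enters only through Haussler's bound \cite{hau}. If
$\VC(\H)=d\ge1$, $\nu$ is a distribution on inputs and $0<\delta\le1$, then $\H$ has
a subset of size at most
\begin{equation}\label{cover}
e(d+1)(2e/\delta)^d\le(30/\delta)^d
\end{equation}
such that each $h\in\H$ has $\nu(h\ne h')\le\delta$ for some $h'$ in the subset.
Call this a {\em $\delta$-cover}.

Several ingredients have precedents in communication complexity. Kremer, Nisan and
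Ron \cite{knr} used covers to obtain protocols under product distributions, and
lemma \ref{pure} uses them in the same way. Lemma \ref{subg} plays the role of the
clean-up steps of \cite{gstw}. Gavinsky \cite{gav} proved an $\Omega(\sqrt N)$
bound for the related problem of completing approximate majority with parity
queries.

Let $d=\VC(\H)$. For each $w\in\{\pm1\}^N$ choose $h_w\in\H$ with
$h_w(x)=\sgn(w\cdot x)$ whenever $|w\cdot x|\ge\gamma N$. Since
$h_w(w)\ne h_{-w}(w)$ we have $d\ge1$. We may assume that $h_w(x)=1$ for at most
half of all pairs $(w,x)$. Otherwise replace each $h\in\H$ by $x\mapsto-h(-x)$,
which preserves both $d$ and the property of $h_w$. Set
$$
\beta=\frac{1-\gamma}6,\qquad\tau=1-3\beta,\qquad
\kappa=\frac{\beta^2}{48},\qquad\lambda=768\,d .
$$
We must show $d^{3/2}\ge c\beta^4N$. This is immediate if $\lambda>\beta^3N/24$, so
assume
\begin{equation}\label{small}
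\lambda\le\beta^3N/24 .
\end{equation}

\subsection*{An optimal state}
A {\em state} consists of a set $F\subseteq\{1,\dots,N\}$ of {\em free}
coordinates, two vectors $\theta,\eta\in\R^F$, and two nonempty sets
$A,B\subseteq\{\pm1\}^N$. For each $i\notin F$, all $w\in A$ must share one value
$w_i=a_i$ and all $x\in B$ must share one value $x_i=b_i$. Inner products with
vectors of $\R^F$ are taken over $F$. Define
$$
\Phi_A=\|\theta\|^2-\ln\Bigl(2^{-|F|}\sum_{w\in A}e^{\theta\cdot w}\Bigr),\qquad
\Phi_B=\|\eta\|^2-\ln\Bigl(2^{-|F|}\sum_{x\in B}e^{\eta\cdot x}\Bigr).
$$
Let $\mu$ be the distribution on $A$ proportional to $e^{\theta\cdot w}$, and $\nu$
the distribution on $B$ proportional to $e^{\eta\cdot x}$. Let
$\bar w,\bar x\in\R^F$ be the means of their free coordinates. Let $q$ be the
probability that $h_w(x)=1$ for independent $w\sim\mu$ and $x\sim\nu$. The state is
{\em admissible} if $q\le1/2$, and its {\em cost} is
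$$
U=\Phi_A+\Phi_B+\lambda q-\kappa\sum_{i\notin F}(a_ib_i-\tau).
$$
Replacing $A$ by a nonempty subset $A'$ conditions $\mu$ on $A'$ and increases
$\Phi_A$ by exactly $\ln(1/\mu(A'))$. The same holds for $B$.

Since $\cosh t\le e^{t^2/2}$, we have $\Phi_A\ge\|\theta\|^2/2$ and
$\Phi_B\ge\|\eta\|^2/2$. There are finitely many choices of $F,A,B$, and $U$ and $q$
are continuous in $(\theta,\eta)$. So there is an admissible state of least cost.
{\em Fix such a state.} The state with all coordinates free, $A=B=\{\pm1\}^N$ and
$\theta=\eta=0$ is admissible, so
\begin{equation}\label{cost}
U\le\lambda/2 .
\end{equation}

\begin{lem}\label{many}
At least $\beta N/2$ coordinates $i\in F$ have $|\bar w_i|\le\beta$ and
$|\bar x_i|\le\beta$.
\end{lem}
\begin{proof}
By \eqref{cost} and \eqref{small},
$\sum_{i\notin F}(a_ib_i-\tau)\ge-\lambda/(2\kappa)\ge-\beta N$. If
$|F|\le\beta N$, then all $w\in A$ and $x\in B$ have
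$$
w\cdot x\ge\tau(1-\beta)N-\beta N-|F|\ge(1-6\beta)N=\gamma N .
$$
This gives $q=1$, which is not admissible. Hence $|F|>\beta N$.

The relative entropy of $\mu$ with respect to the uniform distribution on
$\{\pm1\}^F$ equals $\theta\cdot\bar w-\|\theta\|^2+\Phi_A$, which is at most
$\|\bar w\|^2/4+\Phi_A$. By subadditivity of entropy and Pinsker's inequality it is
at least $\|\bar w\|^2/2$. So $\|\bar w\|^2\le4\Phi_A$, and likewise
$\|\bar x\|^2\le4\Phi_B$. By \eqref{cost} and \eqref{small},
$$
\Phi_A+\Phi_B\le\lambda/2+3\beta\kappa N\le\beta^3N/12 .
$$
Therefore at most $\beta N/3$ free coordinates violate the stated condition.
\end{proof}

Write $q_w=\nu\{x\colon h_w(x)=1\}$ and $q^x=\mu\{w\colon h_w(x)=1\}$.

\begin{lem}\label{pure}
We have $q\le1/32$. Also $q_w\le q+1/\lambda$ for all $w\in A$, and
$q^x\le q+1/\lambda$ for all $x\in B$.
\end{lem}
\begin{proof}
By Markov's inequality $\mu(q_w\le3/4)\ge1/3$. Apply \eqref{cover} with
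$\delta=1/320$. Some member $h$ of the cover is within $\delta$ of $h_w$ for all $w$
in a set $A'\subseteq\{w\in A\colon q_w\le3/4\}$ with $\mu(A')\ge9600^{-d}/3$. The
set $B'=\{x\in B\colon h(x)=-1\}$ has $\nu(B')\ge1/4-\delta\ge1/5$. Passing to
$A',B'$ makes the new value of $q$ at most $5\delta=1/64$, and increases
$\Phi_A+\Phi_B$ by at most $\ln15+d\ln9600\le12d$. By optimality
$\lambda q\le\lambda/64+12d=\lambda/32$.

Next suppose that $\{w\in A\colon q_w>q+1/\lambda\}$ has measure $p>0$. Then $p<1$,
since $q_w$ has mean $q$. Deleting this set lowers $\lambda q$ by strictly more
than $p/(1-p)$, and raises $\Phi_A$ by $-\ln(1-p)\le p/(1-p)$. This contradicts
optimality. The argument for $B$ is the same.
\end{proof}

\begin{lem}\label{subg}
For all $\zeta\in\R^F$, both $\Ex_\mu e^{\zeta\cdot(w-\bar w)}$ and
$\Ex_\nu e^{\zeta\cdot(x-\bar x)}$ are at most $e^{2\|\zeta\|^2+2}$.
\end{lem}
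\begin{proof}
Replace $\theta$ by $\theta+\zeta$. By lemma \ref{pure} the new state is admissible
and $\lambda q$ rises by at most $1$. The change in $\Phi_A$ is
$2\theta\cdot\zeta+\|\zeta\|^2-\ln\Ex_\mu e^{\zeta\cdot w}$, so by optimality
$$
\ln\Ex_\mu e^{\zeta\cdot(w-2\theta)}\le\|\zeta\|^2+1 .
$$
The same inequality for $-\zeta$, together with Jensen's inequality, gives
$\zeta\cdot(2\theta-\bar w)\le\|\zeta\|^2+1$. Add the two. The argument for $\nu$ is
the same.
\end{proof}

The effect on $q$ of correlating $w_i$ with $x_i$ is governed by
$$
r_i=\Ex_{\mu\times\nu}\bigl[{\bf1}\{h_w(x)=1\}\,(w_i-\bar w_i)(x_i-\bar x_i)\bigr],
\qquad i\in F.
$$

\begin{lem}\label{drift}
$\sum_{i\in F}|r_i|\le C\sqrt d$.
\end{lem}
\begin{proof}
Choose signs $s_i$ with $s_ir_i=|r_i|$. For $h\in\H$ define $v(h)\in\R^F$ by
$v_i(h)=s_i\Ex_\nu[{\bf1}\{h(x)=1\}(x_i-\bar x_i)]$. Then
$$
\sum_{i\in F}|r_i|=\Ex_\mu\bigl[(w-\bar w)\cdot v(h_w)\bigr].
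$$
Since $t^2\le e^t+e^{-t}$, lemma \ref{subg} gives
$\Ex_\nu(\zeta\cdot(x-\bar x))^2\le2e^4<11^2$ for every unit vector $\zeta$. By
Cauchy--Schwarz,
\begin{equation}\label{lip}
\|v(h)-v(h')\|\le11\sqrt{\nu(h\ne h')} .
\end{equation}
If $V$ is a finite set of vectors of norm at most $R$, lemma \ref{subg} also gives
\begin{equation}\label{max}
\Ex_\mu\max_{u\in V}\,(w-\bar w)\cdot u\le\inf_{t>0}\frac{\ln|V|+2+2t^2R^2}t
=R\sqrt{8(\ln|V|+2)} .
\end{equation}

Now use Dudley's chaining argument. For $j\ge0$ let $h^j_w$ be a nearest element to
$h_w$ in a fixed $4^{-j}$-cover under $\nu$, the cover for $j=0$ being a single
hypothesis. Then $\Ex_\mu[(w-\bar w)\cdot v(h^0_w)]=0$. Since $\nu$ has finite
support, $v(h^j_w)=v(h_w)$ for all large $j$. By \eqref{cover} the difference
$v(h^j_w)-v(h^{j-1}_w)$ takes at most $(30\cdot4^j)^{2d}$ values, and by \eqref{lip}
its norm is at most $33\cdot2^{-j}$. So \eqref{max} yields
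$$
\sum_{i\in F}|r_i|\le\sum_{j\ge1}33\cdot2^{-j}\sqrt{16\,d\ln(30\cdot4^j)+16}
\le C\sqrt d .
$$
\end{proof}

\subsection*{Fixing one more coordinate}
Take $i\in F$ with $|\bar w_i|,|\bar x_i|\le\beta$. Let $a$ and $b$ be random signs
with means $\bar w_i$ and $\bar x_i$, coupled so that
$\Pr(a\ne b)=|\bar w_i-\bar x_i|/2$. Form a new state by removing $i$ from $F$,
deleting $\theta_i$ and $\eta_i$, and restricting $A$ to $\{w_i=a\}$ and $B$ to
$\{x_i=b\}$. This conditions each of $\mu$ and $\nu$ on an event of probability at
least $1/4$. The new value of $q$ is thus at most $16q\le1/2$, so the new state is
always admissible. We compute the expected change in each term of the cost.

The change in $\Phi_A$ is $-\theta_i^2+\theta_ia-\ln(1+a\bar w_i)$. By Pinsker's
inequality its expectation is at most
$-\theta_i^2+\theta_i\bar w_i-\bar w_i^2/2\le0$. The same holds for $\Phi_B$.

Conditioning on $w_i=a$ multiplies $\mu(w)$ by
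$$
1+\frac{(a-\bar w_i)(w_i-\bar w_i)}{1-\bar w_i^2},
$$
and similarly for $\nu$. Since $a-\bar w_i$ and $b-\bar x_i$ have mean zero, and
$\beta\le1/6$, the expected change in $q$ is
$$
\frac{\operatorname{Cov}(a,b)\,r_i}{(1-\bar w_i^2)(1-\bar x_i^2)}\le2|r_i| .
$$

Finally $\Ex[ab]-\tau\ge1-2\beta-\tau=\beta$. The cost cannot decrease, so
$\kappa\beta\le2\lambda|r_i|$. Summing over the coordinates supplied by lemma
\ref{many} and using lemma \ref{drift},
$$
\frac{\beta^4N}{96}=\kappa\beta\cdot\frac{\beta N}2\le2\lambda\,C\sqrt d
=1536\,C\,d^{3/2}.
$$
This proves theorem \ref{main}. \qed

\section{Remaining Proofs}\label{appB}
I use the standard uniform convergence bound \cite{ab}: for a class of sets of VC
dimension $d$, the expected largest difference between probability and frequency
in $k$ independent draws is at most $C\sqrt{d/k}$.

\begin{proof}[Proof of corollary \ref{avg}]
Let $k\le N$ be the largest integer with $4^{-k}>\ep$, and embed $Q_{k,\gamma}$ in
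$\R^N$. Each pair $(w,x)$ that occurs has probability at least $4^{-k}$. So
$E^*\le\ep$ forces $E^*=0$, and theorem \ref{main} applies.
\end{proof}

\begin{proof}[Proof of corollary \ref{weak}]
The lower bound uses the majority-vote construction of Moran and Yehudayoff
\cite{my}. Let $d=\VC(\H)$ and fix $w\in\{\pm1\}^N$. By the minimax theorem there is
a distribution on $\H$ under which each $x\in\{\pm1\}^N$ with
$|w\cdot x|\ge\gamma N$ is labelled correctly with probability at least
$1/2+\alpha$. The sets $\{h\in\H\colon h(x)=1\}$ form a class of VC dimension less
than $2^{d+1}$ (Assouad's bound; see \cite{my}). By uniform convergence, some
$T=O(2^d/\alpha^2)$ hypotheses have a majority vote that is correct on all these
$x$. So the space of majority votes of $T$ members of $\H$ solves $Q_{N,\gamma}$. By
Sauer's lemma it realises at most $(k+1)^{dT}$ labellings of any $k$ points, so its
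VC dimension is $O(dT\ln(dT))=O(d^22^d)$ for fixed $\alpha$. Theorem \ref{main}
gives $d^22^d=\Omega(N^{2/3})$, as required.

For the upper bound, a standard Gaussian vector $u$ satisfies
$\Ex[\sgn(u\cdot w)\sgn(u\cdot x)]=\frac2\pi\arcsin(w\cdot x)$ for unit $w$ and $x$.
As functions of $u$ these products form a class of VC dimension $O(N)$. Hence there
are $T=O(N/\gamma^2)$ vectors $u_j$ over which, whenever $|w\cdot x|\ge\gamma$, the
average of the product has the sign of $w\cdot x$ and magnitude at least $\gamma/2$.
For each margin-$\gamma$ task, one of the $2T$ hypotheses $\pm\sgn(u_j\cdot x)$
therefore has error at most $1/2-\gamma/4$. Their VC dimension is at most
$\log_2(2T)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{proto}]
Let $h_w\in\H$ be a best hypothesis for prototype $w$. The idea is to build a second
prototype $w'$, independent of $w$, for which each example in $D$ is individually
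typical.

Write the examples as $x_{ji}=y_jw_i\xi_{ji}$ for $j\le m$ and $i\le N$. Here the
$z_{ji}$ are independent fair signs, and independently $\xi_{ji}=1$ with probability
$\rho$ and $\xi_{ji}=z_{ji}$ otherwise. Let $\sigma_1,\dots,\sigma_m$ be either the
labels $y_j$ or fresh fair signs. Condition on the $y_j$ and $\sigma_j$, and put
$s_j=\sigma_jy_j$.

The majority of $m$ fair signs, with ties broken by a coin, has correlation
$K=\Ex|S|/m$ with each of them, where $S$ is their sum. By H\"older's inequality
$\Ex|S|\ge(\Ex S^2)^{3/2}/(\Ex S^4)^{1/2}$, so $K\ge(3m)^{-1/2}\ge2\rho$. With
probability $\rho/((1-\rho)K)\le1$ let $g_i$ be the majority of
$s_1z_{1i},\dots,s_mz_{mi}$, and otherwise let it be a fresh coin. Then $\Ex g_i=0$
and $\Ex g_i\xi_{ji}=\rho s_j$. Set $w'_i=w_ig_i$.

For each $j$, the pairs $(w'_i,\sigma_jx_{ji})$ are independent over $i$, and each
consists of two fair signs with correlation $\rho$. So $(w',x_j,\sigma_j)$ is
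distributed exactly as a prototype together with one of its examples. Hence
\begin{equation}\label{fit}
\Ex\,\frac1m\sum_{j=1}^m{\bf1}\{h_{w'}(x_j)\ne\sigma_j\}=E^*(\H,R_{N,\rho}).
\end{equation}
Also $w'$ is independent of $w$, so the expected true error of $h_{w'}$ on $P$ is
$1/2$. Taking $\sigma_j=y_j$ proves \eqref{vac}.

If the $\sigma_j$ are fresh, every hypothesis has true error $1/2$ on the pairs
$(x_j,\sigma_j)$. Then \eqref{fit} and uniform convergence give
$\alpha\le C\sqrt{\VC(\H)/m}$. Take $m=\lfloor1/(12\rho^2)\rfloor$. If this is zero
the claim follows from $\VC(\H)\ge1$, which holds because a single hypothesis has
$E^*=1/2$.
\end{proof}

\begin{proof}[Proof of theorem \ref{conv}]
Let $\pi$ draw an input from the average input distribution of $Q$ and label it by
a fair coin. Put $r_P(D)=P^m(D)/\pi^m(D)$ and $J=m(I+\ln2)$. For $P\sim Q$ and
$D\sim P^m$, the mean of $\ln r_P(D)$ is at most $J$, and the mean of its negative
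part is at most $1$. Set $\ln T=4(J+1)/\ep$ and $t_P=P^m(r_P>T)$. By Markov's
inequality $\Ex\,t_P\le\ep/4$.

Draw $\lceil T\ln(2/\ep)\rceil$ training sets from $\pi^m$, and let $\H$ consist of
the learner's outputs on them. Then $\ln|\H|\le5(J+1)/\ep$. Given $P$, accept each
of these sets with probability ${\bf1}\{r_P\le T\}\,r_P/T$. The probability that none
is accepted is at most $(\ep/2)^{1-t_P}\le\ep/2+t_P$. The first accepted set has the
law $P^m$ conditioned on $r_P\le T$, which is within $t_P$ of $P^m$ in total
variation. So the expectation of $E^*(\H,Q)$ is at most
$e_0+\ep/2+2\,\Ex\,t_P\le e_0+\ep$, and some choice of $\H$ does at least this well.

For the converse use $R_{N,\rho}$ with $\rho^2=1/(mk)$ and $N=100mk^2$. Each
coordinate of an input, given $w$ and $y$, has relative entropy at most $\rho^2$
from a fair sign, so $I\le N\rho^2=100k$. Predict with the sign of
$x\cdot\frac1m\sum_jy_jx_j$. Multiplied by the true label, this score has mean
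$N\rho^2$ and variance at most $N(\rho^2+1/m)$. By Chebyshev's inequality the error
is at most $1/(N\rho^2)+1/(mN\rho^4)\le0.02$. Theorem \ref{proto} with $\alpha=0.1$
gives the lower bound.
\end{proof}

\end{document}
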